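# A Short Correctness Proof for Consistency Checking of LP Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Manandhar (1995) gave a deterministic solver for a feature logic with linear precedence (LP) constraints, and sketched proofs of its soundness, completeness and termination. We prove all three theorems for the same logic after three small corrections to the rules, each prompted by a counterexample. The completeness proof takes the order recorded in a normal form as the model itself, and needs no transitive reduction, induction or finiteness. Termination on finite systems holds because no fact is derived twice, which also gives the polynomial bound Manandhar conjectured. Immediate precedence lies outside these theorems, and we show that adding it makes consistency NP-hard.

**Subject areas:** feature logic, word order, constraint solving

## 1 Introduction

Grammars in the HPSG tradition (Pollard and Sag, 1994) describe word order by statements such as (1).

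(1) Every complement precedes the verb.

Such a statement leaves the relative order of the complements open. Manandhar (1995) showed how to reason with it without enumerating permutations: precedence and set-valued domains become primitives of feature logic, and constraints are rewritten to a normal form with no backtracking. The central result is the completeness theorem (2), where a *clash* says that something strictly precedes itself.

(2) A normal form has a model exactly when it has no clash.

Together with soundness and termination, this yields a decision procedure.

### 1.1 Manandhar's approach

Manandhar's sketch of (2) builds a model by *transitive reduction*: a recorded precedence between $x$ and $y$ is kept only if no variable is recorded between them. The verification is left to the reader. Termination is argued separately for the rules that simplify constraints and those that add them.

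Anyone completing the sketches meets three obstacles:

- Every discarded precedence must be recovered as a path. This takes an induction that depends on finiteness and acyclicity.
- The two groups of rules interact, since a deleted constraint can be derived again.
- The printed rules contain slips. Taken literally, each of the three theorems has a counterexample (section 4.1).

We correct the slips and give a proof that avoids the first obstacle and disposes of the second by one count. The constraint language, its semantics and the definition of a clash are unchanged. No result of Manandhar's paper is assumed.

We know of no later proof for this solver, but the tools we use are familiar. Reading a model off a saturated set of facts is standard for Horn clauses (van Emden and Kowalski, 1976) and for the chase (Beeri and Vardi, 1984). Nebel and Bürckert (1995) apply Horn reasoning to orders. Our handling of equations is the usual one in feature logic (Backofen and Smolka, 1995, section 5). The closest complete argument we know is that of Stevens and Nipkow (2021) for pure order literals. It closes the given relation to a preorder and then passes to a quotient. We need neither step, nor a translation into Horn clauses, because a clash-free normal form already records a partial order.

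## 2 Outline of a direct approach

Let $x$, $y$ and $z$ stand for *einen Mann*, *laufen* and *sah* in Manandhar's German example. The constraints in (3) put $x$ in a domain whose members precede $y$, and put $y$ before $z$.

(3) $x\in dom(u),\quad head(u)=\{y\},\quad dom(u)<head(u),\quad y<z$

The solver adds $x<y$ and then $x<z$. Transitive reduction would discard the last pair, leaving us to prove that it can be recovered. But the semantics only asks the underlying precedence relation to be acyclic. So we keep all three pairs, and the relation is its own transitive closure.

In general, we divide constraints into *facts*, such as $x<y$, and *requirements*, such as $dom(u)<head(u)$. The facts define the model. A requirement that failed in this model would make its own rule applicable, which is impossible in a normal form.

## 3 The feature logic with LP constraints

**Syntax**

Fix a set of variables and disjoint sets $\mathcal F$ of relation symbols $f,g,h$ and $\mathcal P$ of precedence symbols $p$. The constraints are listed below with the abbreviations we use.

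| Kind | Manandhar's notation | Abbreviation |
|---|---|---|
| fact | $x=y$ | $x\doteq y$ |
| fact | $x=\exists f:y$ | $y\in f(x)$ |
| fact | $x=\exists p^+:y$ | $x<_p y$ |
| fact | $x=\exists p^*:y$ | $x\le_p y$ |
| requirement | $x=f:y$ | $f(x)=\{y\}$ |
| requirement | $x=f:\,\supseteq g(y)$ | $g(y)\subseteq f(x)$ |
| requirement | $f(x):p^+:g(y)$ | $f(x)<_p g(y)$ |
| requirement | $f(x):p^*:g(y)$ | $f(x)\le_p g(y)$ |

A *system* is a set of constraints, read conjunctively. From now on $x=y$ means that $x$ and $y$ are the same variable. We drop the subscript $p$ when only one precedence symbol is involved.

**Semantics**

An interpretation $I$ consists of a non-empty universe and binary relations $f^I$ and $p^I$ on it, such that each transitive closure $(p^I)^+$ is irreflexive. It follows that the reflexive-transitive closure $(p^I)^*$ is antisymmetric.

An assignment $\alpha$ maps variables into the universe. The term $f(x)$ denotes the set $f^I(\alpha(x))$ of $f^I$-successors of $\alpha(x)$. The symbols $\doteq$, $<_p$ and $\le_p$ denote equality, $(p^I)^+$ and $(p^I)^*$, and the set notation has its usual meaning. A precedence between two sets holds if it holds between each member of the first and each member of the second. A system is *consistent* if some pair $I,\alpha$ satisfies it.

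The language also has a *first daughter* constraint $x=[f\ p\ 1]y$, which says that $y$ is a $\le_p$-least member of $f(x)$. Following Manandhar, we replace it before solving by (4), where $h$ is a fresh symbol reserved for the pair $f,p$.

(4) $h(x)=\{y\},\quad y\in f(x),\quad h(x)\le_p f(x)$

Clearly (4) implies the original constraint. Conversely, given a model of the original system, let $h^I(e)$ be the set of least members of $f^I(e)$. By antisymmetry this set has at most one element, so (4) holds. The replacement therefore preserves consistency in both directions.

## 4 Constraint Solving

For a system $C$, let $succ(x,f)$ be the set of variables $y$ such that $C$ contains $y\in f(x)$ or $f(x)=\{y\}$. One rule performs substitution:

**(Equals)** If $C$ contains $x\doteq y$ with $x\ne y$, and $x$ occurs in another constraint, replace $x$ by $y$ in all the other constraints.

The remaining rules are in figure 1. Each finds its premises in $C$, adds its conclusion, and makes the deletion shown.

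| Rule | Premises | Conclusion | Deletion |
|---|---|---|---|
| (Feat) | $f(x)=\{y\}$, $f(x)=\{z\}$, with $y\ne z$ | $y\doteq z$ | $f(x)=\{z\}$ |
| (FeatExists) | $f(x)=\{y\}$, $z\in f(x)$ | $y\doteq z$ | |
| (Subset) | $g(y)\subseteq f(x)$, $z\in succ(y,g)$ | $z\in f(x)$ | |
| (TransConj) | $x\le y$, $x<y$ | $x<y$ | $x\le y$ |
| (TransClos) | $x\,R_1\,y$, $y\,R_2\,z$ | $x\le z$ if both $R_i$ are $\le$, otherwise $x<z$ | |
| (Cycle) | $x\le y$, $y\le x$, with $x\ne y$ | $x\doteq y$ | both premises |
| (DomPrec) | $f(x)\,R\,g(y)$, $u\in succ(x,f)$, $v\in succ(y,g)$ | $u\,R\,v$ | |

*Figure 1: Constraint solving rules. $R,R_1,R_2$ range over $<_p,\le_p$ for a single $p$. Variables and premises may coincide unless stated otherwise.*

A conclusion $x\le y$ is **blocked** if $C$ contains $x<y$, or if $x\ne y$ and $C$ contains $x\doteq y$ or $y\doteq x$. No other conclusion is ever blocked. A rule of figure 1 is **applicable** if its premises are present, its conclusion is not blocked, and it changes $C$.

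A system is in **normal form** when none of the eight rules applies. A **clash** is a fact $x<_p x$.

### 4.1 Three corrections

We read Manandhar's rules as acting on sets, with a step counting only if it changes the set. On this reading our rules differ from the printed ones in three places.

**Soundness.** The printed (Subset) has $y\in f(x)$ in place of $z\in f(x)$, evidently a misprint. That conclusion is false when $x,y,z$ denote distinct elements and both $f(x)$ and $g(y)$ denote $\{z\}$.

**Completeness.** The printed (DomPrec) uses membership facts but ignores feature constraints. System (5) is then a clash-free normal form, although it entails $y<y$.

(5) $f(x)=\{y\},\quad f(x)<f(x)$

We let (DomPrec) use both kinds of premise, as the printed (Subset) already does.

**Termination.** The printed side conditions block $x\le y$ only in the presence of $x<y$. Consider (6).

(6) $x\in f(u),\quad y\in f(u),\quad f(u)\le f(u)$

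Here (DomPrec) adds $x\le y$ and $y\le x$, (Cycle) deletes them, and these steps can repeat forever. We therefore let equations block as well. The variables of a conclusion occur in its premises, so an equation can block it only when (Equals) is applicable. Hence this correction changes no normal form, and it is unnecessary if (Equals) is given priority.

### 4.2 Soundness, Completeness and Termination

The theorems below concern the corrected rules.

**Theorem 1 (Soundness)** *If a rule takes $C$ to $C'$, then $C$ and $C'$ are satisfied by the same pairs $I,\alpha$.*

*Proof.* (Equals) substitutes equals for equals and keeps the equation. In figure 1, each conclusion follows from its premises: by transitivity for (TransClos), by antisymmetry for (Cycle), and directly from their meaning otherwise. Each deleted constraint follows from what remains: $f(x)=\{z\}$ from $f(x)=\{y\}$ and $y\doteq z$, and a deleted $\le$-fact from $x<y$ or $x\doteq y$. ∎

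Call a variable **solved** if it occurs exactly once in the system, as the left side of an equation. No premise in figure 1 is an equation, so a solved variable occurs in no premise and in no conclusion of these rules.

**Theorem 2 (Completeness)** *A system $C$ in normal form, finite or infinite, is consistent if and only if it contains no clash.*

*Proof.* A clash contradicts irreflexivity. Conversely, let $C$ be a clash-free normal form, which we may assume non-empty. Since (Equals) is not applicable, the left side of each equation between distinct variables is solved. No conclusion is therefore blocked by an equation, and normality gives:

(∗) If $C$ contains the premises of a rule in figure 1, then it contains the conclusion, possibly with $\le$ strengthened to $<$.

*The order.* Let $U$ be the set of variables of $C$. For each $p$, define on $U$

$$x\sqsubseteq_p y\quad\text{iff}\quad x=y,\ \text{ or } C \text{ contains } x<_p y \text{ or } x\le_p y.$$

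This relation is reflexive, and it is transitive by (∗) for (TransClos). Suppose $x\sqsubseteq_p y\sqsubseteq_p x$ with $x\ne y$. If both witnesses are $\le$-facts, then (Cycle) is applicable. Otherwise (∗) for (TransClos) gives the clash $x<_p x$. So $\sqsubseteq_p$ is a partial order.

*The model.* On the universe $U$, put

$$f^I(x)=succ(x,f),\qquad p^I=\{(x,y)\mid x\sqsubseteq_p y,\ x\ne y\}.$$

As $p^I$ is a strict partial order, $(p^I)^+=p^I$ is irreflexive and $(p^I)^*$ is $\sqsubseteq_p$. Let $\alpha$ send each solved variable to the right side of its equation and fix the rest of $U$. Its values outside $U$ are irrelevant.

*Facts.* A right side is never solved, so $\alpha$ satisfies the equations. It fixes every variable of every other constraint. The remaining facts therefore hold by the definition of $I$; for $x<_p y$ we use that $x\ne y$, as there is no clash. By (∗), every conclusion whose premises lie in $C$ is now true.

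*Requirements.* The $f$-values of $x$ are exactly the members of $succ(x,f)$. So a subset constraint asserts precisely the conclusions that (Subset) draws from it, and a domain precedence asserts precisely those that (DomPrec) draws from it. Both therefore hold. Finally, if $C$ contains $f(x)=\{y\}$, then $y$ belongs to $succ(x,f)$. No other $z$ does, since (Feat) or (FeatExists) would then have the false conclusion $y\doteq z$. ∎

**Theorem 3 (Termination)** *Let $C$ be a finite system with $m$ constraints, $n$ variables and $k$ symbols from $\mathcal F\cup\mathcal P$. Put $N=(2k+1)n^2$. Every sequence of rule applications starting from $C$ has at most $m+n+2N$ steps.*

*Proof.* No rule introduces a variable or a symbol, so there are at most $N$ possible facts.

A solved variable stays solved. The rules of figure 1 do not touch it, and (Equals) only replaces one unsolved variable by another. Each (Equals) step solves the variable it replaces, so there are at most $n$ such steps.

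Next, *the rules of figure 1 never add the same fact twice*. To be added again, a fact must first leave the system, which can happen in two ways.

1. (Equals) rewrites it. Then one of its variables is solved for good, so it is never again a conclusion.
2. It is a fact $x\le y$ deleted by (TransConj) or (Cycle). Then it is left blocked by $x<y$ or by an equation between $x$ and $y$. Figure 1 deletes neither kind of blocker. So the block lasts until (Equals) solves $x$ or $y$, after which the fact cannot be a conclusion.

Thus at most $N$ steps from figure 1 add a fact, each increasing the size of the system by at most one. Every other step from figure 1 decreases the size, and (Equals) never increases it. There are therefore at most $m+N$ of these other steps. ∎

Every system in a run has at most $m+N$ constraints, and each rule of figure 1 has at most three premises. So each step can be found and performed in polynomial time. By Theorems 1–3, applying the rules in any order and then looking for a clash decides consistency of finite systems in polynomial time.

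## 5 Linearisation of precedence orders

Manandhar argues from a diagram that models can be made linear, as strings of words require. Our model gives this directly.

**Corollary 4** *Every finite consistent system has a finite model in which each $p^I$ is the successor relation of a linear order on the universe.*

*Proof.* Reduce the system to normal form and take the model of Theorem 2. For each $p$, sort $U$ topologically according to $\sqsubseteq_p$, and replace $p^I$ by the successor relation of the sorted list. This keeps $(p^I)^+$ irreflexive and can only enlarge $(p^I)^+$ and $(p^I)^*$. No constraint is falsified by enlarging these relations. ∎

## 6 The limit at immediate precedence

After the three theorems, Manandhar (1995, section 7) proposes an extension with a constraint that we write $x\to y$. It says that $y$ is the only $p$-successor of $x$, and $x$ the only $p$-predecessor of $y$. The extended rules are claimed, without proof, to be complete. They fail on (7).

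(7) $x\to y,\quad x<z,\quad z<y$

Any path out of $x$ first visits $y$, so (7) entails $y\le z<y$ and is inconsistent. Apart from trivial equations, the extended rules add only $x<y$ and the fact that $y$ is a $p$-successor of $x$. No clash appears. Unless P = NP, no repair can retain polynomial running time.

**Proposition 5** *Consistency of finite systems with immediate precedence is NP-hard.*

*Proof.* We reduce from graph 3-colourability, which is NP-complete (Garey et al., 1976). Take $a_1\to a_2$ and $a_2\to a_3$. For $i,j\in\{1,2,3\}$ add:

- $f_i(a_j)=\{a_2\}$ and $g_i(a_j)=\{a_1\}$ if $i=j$;
- $f_i(a_j)=\{a_1\}$ and $g_i(a_j)=\{a_2\}$ if $i\ne j$.

For each vertex $v$ add $a_1\le v$ and $v\le a_3$. For each edge $uv$ and each $i$ add $f_i(u)\le g_i(v)$.

In a model the $a_j$ are distinct. A path from $a_1$ must follow $a_1,a_2,a_3$, and any later point on it is strictly after $a_3$. So each vertex denotes some $a_j$, which we take as its colour. The constraint $f_i(u)\le g_i(v)$ fails exactly when it demands $a_2\le a_1$, that is, when $u$ and $v$ both have colour $a_i$. A model thus gives a proper colouring. Conversely, a proper colouring gives a model on the three-element chain. ∎

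Manandhar (1995, section 4.1) noticed a hidden disjunction of this kind in the presence of atoms. A related one makes dominance constraints on trees NP-complete (Koller et al., 2001).

## 7 Conclusions

With three local corrections, Manandhar's solver is sound, complete and terminating for the whole logic of the original theorems. Completeness rests on the observation that a clash-free normal form already records a model. Termination rests on the observation that no fact is derived twice, which also confirms the conjectured polynomial bound for finite systems. The proposed extension to immediate precedence is incomplete, and its consistency problem is NP-hard.
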